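\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Gm}{\boldsymbol{\Gamma}}
\newcommand{\IC}{\mathbf{I}^{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Database Alignment with Coherent Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bhattacharyya coefficients that bound the error of Gaussian database alignment form the Gram matrix of a family of entangled states. Measuring these states in position produces the Gaussian databases. We ask how well the records can be aligned before they are measured, and we determine the limiting success probability and the limiting fraction of correct matches for every covariance. Exact alignment of $n$ users is possible if and only if the mutual information is $\log n+\omega(1)$, which is half the classical requirement. For almost exact alignment $\frac12\log n+\omega(1)$ always suffices, and with polynomially many equally correlated features any diverging amount does. The two limit formulas hold for an arbitrary pure state of a pair of records.
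\end{abstract}

\section{Introduction}

Suppose that two sites each hold one record for each of $n$ users. The two records of a user are correlated, different users are independent, and the labels saying which records belong together have been lost. Dai, Cullina and Kiyavash \cite{DCK19} studied this problem for jointly Gaussian records with mutual information $I$. They proved that $I\ge2\log n+\omega(1)$ suffices for exact alignment, and that the constant $2$ is optimal for many equally correlated features. They also showed that pairwise tests begin to align most users at $I\approx\log n$. Their main tool for exact alignment is the Bhattacharyya coefficient $R(m_1,m_2)$ between the laws of the data under two matchings, which they factor over the cycles of $m_1^{-1}m_2$.

In that analysis $R$ serves as a bound. It is also a Gram matrix, since $R(m_1,m_2)$ is the inner product of the square roots of two densities. These square roots are the wave functions of a standard optical system, a collection of two-mode squeezed vacua. Measuring all positions of that system produces exactly the Gaussian databases. A Gram matrix determines a family of pure states up to isometry, so there is one alignment problem that $R$ describes completely: aligning the records \emph{before they are measured}. We call such records coherent, and we ask how much easier they are to align.

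We answer this for exact and for partial alignment, including both critical windows. The threshold for exact alignment is halved, even if the sites can exchange only classical messages. The threshold for almost exact alignment is at least halved, and the gain is unbounded when the features are weak. A coherent record cannot be prepared from a sampled one, so these results do not strengthen attacks on ordinary databases. They quantify how much identifying information is lost in sampling. We make no claims about running time.

Cullina, Mittal and Kiyavash \cite{CMK18} treated classical records over finite alphabets, using a correlation measure built from the singular values of the square root of the joint law. The same measure governs our exact threshold. Later work covers error rates \cite{DCK23,KNW22}, posteriors at critical noise \cite{FWY26} and more than two databases \cite{WH26}, always for sampled records.

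The closest quantum problem is color coding, in which a sender designs a state of $n$ particles of dimension $D$ so that an unknown shuffle can be identified. The dimension needed is about $n/e$ \cite{KK04}, or $2\sqrt n$ with an entangled reference \cite{HHH05}. There the state is optimized jointly over all particles, whereas our pairs are independent and given. Our exact alignment problem reduces to comparing a Schur--Weyl measure with the Plancherel measure. For a flat spectrum of size $D\ge n$, Childs, Harrow and Wocjan \cite{CHW07} showed that their distance is of order $n/D$, and O'Donnell and Wright \cite{OW15} used character expansions for related comparisons. We obtain the limit of the affinity for every spectrum.

Partial alignment is related to port-based teleportation. For a flat spectrum our finite-$n$ formula is, up to a factor, the teleportation fidelity of \cite{SSMH17}, whose asymptotics in fixed dimension are in \cite{CLM}. The first-order condition for locating a single partner, that twice the entanglement entropy exceed $\log n$, is familiar from position-based decoding \cite{AJW19}. We compute the optimal fraction of matches for all spectra, in terms of a free convolution. To our knowledge, coherent alignment has not been posed before and these general limit formulas are new.

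\section{Model}

\paragraph{Notation}
Logarithms are natural, and all parameters may depend on $n$. For a Young diagram $\lambda\vdash n$ we write $\chi^\lambda$ for the irreducible character of $S_n$, $f^\lambda$ for its dimension and $s_\lambda$ for the Schur function. Standard facts about these and about the RSK correspondence are in \cite[Ch.~7]{Sta99}. We write $\mu\nearrow\lambda$ if $\lambda$ is $\mu$ with one box added. The content $c$ of a box is its column index minus its row index.

The Cauchy transform of a finite measure $\nu$ on $\R$ is $G_\nu(z)=\int(z-a)^{-1}\nu(da)$, for $z$ in the upper half-plane $\C^+$. Vague convergence means convergence against continuous functions of compact support, so mass may escape to infinity.

\subsection{General problem formulation}

Let $p$ be the joint density of the two feature vectors of a user. As in \cite{DCK19}, we may assume that they consist of $d$ independent pairs of standard Gaussians with correlations $\rho_1,\dots,\rho_d\in(-1,1)$. A coherent pair of records is the unit vector $\psi=\sqrt p\in L^2(\R^d)\otimes L^2(\R^d)$. Under the matching $m\in S_n$, the two databases are in the state
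\[
\Psi_m(\mathbf a,\mathbf b)=\prod_{u=1}^n\psi(\mathbf a_u,\mathbf b_{m(u)}).
\]
Thus $\Psi_m^2$ is the density of the classical databases, and $\langle\Psi_{m_1},\Psi_{m_2}\rangle$ is the function $R(m_1,m_2)$ of \cite{DCK19}.

The matching $M$ is uniform on $S_n$. An estimator knows $\psi$, receives one copy of $\Psi_M$, and applies a measurement. This is a family of positive operators $E_{\hat m}$ summing to the identity, and it returns $\hat M=\hat m$ with probability $\langle\Psi_M,E_{\hat m}\Psi_M\rangle$. We study
\[
P_n=\max\Pr[\hat M=M],\qquad Q_n=\max\frac1n\,\E\big|\{u:\hat M(u)=M(u)\}\big|,
\]
where the maxima are over all measurements.

\paragraph{Canonical form of the state}
Every unit vector $\psi$ in a tensor product of two separable Hilbert spaces has a Schmidt decomposition $\psi=\sum_j\sqrt{\alpha_j}\,\ket j\otimes\ket j$, where $\alpha$ is a probability vector. Our theorems hold for every $\alpha$. For Gaussian features, Appendix \ref{app:gauss} shows that $\alpha$ is a product of geometric laws:
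\begin{equation}\label{eq:geom}
\alpha_{(j_1,\dots,j_d)}=\prod_{i=1}^d(1-q_i)q_i^{j_i},\qquad q_i=\frac{1-\sqrt{1-\rho_i^2}}{1+\sqrt{1-\rho_i^2}},\qquad j_i\ge0 .
\end{equation}
We call the Schmidt indices letters. For a word $w$ of length $n$ put $\alpha_w=\prod_u\alpha_{w_u}$. Then $\Psi_m=\sum_w\sqrt{\alpha_w}\,\ket w\otimes\ket{w\circ m^{-1}}$. If $\pi=m_1^{-1}m_2$ has $k_\ell$ cycles of length $\ell$, it follows that
\begin{equation}\label{eq:gram}
\langle\Psi_{m_1},\Psi_{m_2}\rangle=R(\pi):=\sum_{w:\,w\circ\pi=w}\alpha_w=\prod_\ell R_\ell^{k_\ell},\qquad R_\ell:=\sum_j\alpha_j^\ell .
\end{equation}
This is the cycle factorization of \cite{CMK18,DCK19}.

\subsection{Correlation measures}

Let $J$ be a random letter with law $\alpha$, and define
\[
I=-\log R_2,\qquad \Lambda_n=\sum_{\ell\ge2}\frac{n^\ell R_\ell^2}{\ell}\in(0,\infty],\qquad W=-\log\alpha_J .
\]
For Gaussian features $I=-\frac12\sum_i\log(1-\rho_i^2)$ is the mutual information of $p$. For a general $\psi=\sqrt p$ it is the cycle mutual information of \cite{CMK18}. The mean of $W$ is the entanglement entropy. We write $\nu_n$ for the law of $\sqrt n\,e^{-W}$, that is,
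\[
\nu_n=\sum_j\alpha_j\,\delta_{\sqrt n\,\alpha_j}.
\]
Finally put $\theta_n=ne^{-I}$ and $a_n=\sqrt n\max_j\alpha_j$. Then $a_n^2\le\theta_n$, and for $\ell\ge2$
\begin{equation}\label{eq:Rbounds}
a_n^{2\ell}\le n^\ell R_\ell^2\le\theta_n^2\,a_n^{2\ell-4}\le\theta_n^\ell .
\end{equation}

\section{Results}

\paragraph{Exact alignment}
The success probability is an explicit function of the cycle coefficients $R_\ell$.

\begin{theorem}\label{thm:exact}
\textbf{\upshape(Achievability and converse)} For every sequence of pair states,
\[
P_n=\exp(-\Lambda_n/4)+o(1).
\]
In particular, $P_n\to1$ if and only if $I\ge\log n+\omega(1)$, and $P_n\to0$ if $I\le\log n-\omega(1)$.
\end{theorem}

For $d$ equally correlated Gaussian features with $ne^{-I}\to\theta\in(0,\infty)$, the shape of the window depends on $d$.
\begin{itemize}
\item If $d=o(\log^2n)$, only transpositions matter, and $P_n\to e^{-\theta^2/8}$.
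\item If $d=\omega(\log^2n)$, cycles of all lengths matter. Then $P_n\to(1-\theta)^{1/4}e^{\theta/4}$ for $\theta<1$, and $P_n\to0$ for $\theta\ge1$.
\end{itemize}
By comparison, measuring each record in its Schmidt basis gives both sites the same letter for each user. It leaves $\binom n2e^{-I}$ indistinguishable pairs of users in expectation, which leads back to $2\log n$. The lower threshold can nevertheless be reached without bringing the databases together.

\begin{theorem}\label{thm:local}
\textbf{\upshape(Achievability at separate sites)} There is a protocol in which one site measures its database and sends the classical outcome, and the other site then measures its own database, such that
\[
\Pr[\hat M=M]\ge\big(e^{\Lambda_n}+2\,n!\,e^{-nI}\big)^{-1}.
\]
The right side tends to $1$ if $I\ge\log n+\omega(1)$.
\end{theorem}

\paragraph{Partial alignment}
Let $\nu$ be a measure on $[0,\infty)$ of mass at most $1$. For $z\in\C^+$ let $F_\nu(z)$ be the unique solution in $\C^+$ of
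\begin{equation}\label{eq:F}
F+\int\frac{\nu(da)}{F-a}=z .
\end{equation}
This function extends continuously to $\R$ (Fact \ref{fact:free}). Define
\[
\mathcal Q(\nu)=\left(\frac1\pi\int_{\{x\in\R:\ \Im F_\nu(x)>0\}}\frac{\Im F_\nu(x)}{|F_\nu(x)|}\,dx\right)^2 .
\]

\begin{theorem}\label{thm:partial}
\textbf{\upshape(Achievability and converse)} If $\nu_n\to\nu$ vaguely, then $Q_n\to\mathcal Q(\nu)$.
\end{theorem}

Every sequence $\nu_n$ has a vaguely convergent subsequence, so the theorem describes all limit points of $Q_n$.

\begin{corollary}\label{cor:partial}
For every sequence of pair states:
\begin{enumerate}
\item[(a)] $Q_n\to1$ if and only if $W-\frac12\log n\to+\infty$ in probability.
\item[(b)] $Q_n\to0$ if and only if $W-\frac12\log n\to-\infty$ in probability.
\item[(c)] If $\Pr[|W-\frac12\log n|\le K]\to0$ for every $K$, then $Q_n=\Pr[W>\frac12\log n]+o(1)$.
\end{enumerate}
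\end{corollary}

For Gaussian features we obtain the following regimes, which are verified in Appendix \ref{app:gauss}.
\begin{itemize}
\item For every covariance, $I\ge\frac12\log n+\omega(1)$ implies $Q_n\to1$.
\item Let $d$ be fixed, all $|\rho_i|\to1$, and $I-\frac12\log n\to t\in\R$. Then $Q_n\to\mathcal Q(\nu)\in(0,1)$, where $\nu$ is the law of $2^de^{-t}U_1\cdots U_d$ and the $U_i$ are independent and uniform on $[0,1]$. So the preceding condition is the best possible in terms of $I$.
\item Let all $\rho_i$ equal a fixed $\rho\ne0$, and let $d\to\infty$. With $\Phi$ the standard normal distribution function,
\[
Q_n=\Phi\bigg(\frac{\E W-\frac12\log n}{\sqrt{\Var W}}\bigg)+o(1).
\]
The threshold is at $I=c_\rho\log n$, where $c_\rho\sim1/\log(1/\rho^2)$ as $\rho\to0$.
\item Let the $\rho_i$ be equal, $d=n^{\gamma+o(1)}$ with $\gamma>0$, and $I$ constant. If $1/(2\gamma)$ is not an integer, then
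\[
Q_n\to\Pr\big[\mathrm{Poisson}(I/2)>1/(2\gamma)\big].
\]
If instead $I\to\infty$, however slowly, then $Q_n\to1$ for every $\gamma>0$.
\end{itemize}
For sampled records, no estimator matches an expected fraction larger than $(I+1)/\log n$ (Lemma \ref{lem:classical}).

\section{Exact alignment}

\paragraph{Matching algorithm}
The Plancherel and Schur--Weyl measures on diagrams $\lambda\vdash n$, and their ratio, are
\[
\Pl_n(\lambda)=\frac{(f^\lambda)^2}{n!},\qquad\SW_n(\lambda)=f^\lambda s_\lambda(\alpha),\qquad g(\lambda)=\frac{\SW_n(\lambda)}{\Pl_n(\lambda)} .
\]
Let $\Gm$ be the Gram matrix \eqref{eq:gram}, acting on $\C^{S_n}$. The matrices $\boldsymbol\Pi_\lambda$ with entries $f^\lambda\chi^\lambda(m_1^{-1}m_2)/n!$ are orthogonal projections summing to the identity. Frobenius' formula $R=\sum_\lambda s_\lambda(\alpha)\chi^\lambda$ gives $\Gm=\sum_\lambda g(\lambda)\boldsymbol\Pi_\lambda$.

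Let $(e_m)$ be the standard basis of $\C^{S_n}$. The map $\Psi_m\mapsto\Gm^{1/2}e_m$ extends to an isometry on the span of the $\Psi_m$. The \emph{square-root measurement} applies this isometry and then measures in the basis $(e_m)$.

The next lemma shows that this one measurement is optimal for both of our objectives. Optimality statements of this kind are known for symmetric ensembles \cite{EMV04,CDS05} and for port-based teleportation \cite{Led}. We give a direct proof of the version we need.

\begin{lemma}\label{lem:optimal}
Let $n\ge2$. The square-root measurement maximizes $\Pr[\hat M=M]$, and it maximizes $\Pr[\hat M(u)=M(u)]$ for every $u$. Moreover
\begin{align}
P_n&=\big(\E_{\Pl_n}\sqrt g\,\big)^2,\label{eq:P}\\
Q_n&=\E_{\mu\sim\SW_{n-1}}\Bigg(\sum_{\lambda:\,\mu\nearrow\lambda}\sqrt{\frac{f^\lambda}{nf^\mu}\cdot\frac{s_\lambda(\alpha)}{s_\mu(\alpha)}}\;\Bigg)^2.\label{eq:Q}
\end{align}
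\end{lemma}

\begin{proof}
Fix $1\le k<n$. Guessing the partners of users $k+1,\dots,n$ amounts to guessing the coset $C=MS_k$. Let $\IC$ be the coordinate projection onto $C$. Through the isometry, any measurement gives operators $E_C\succeq0$ on $\C^{S_n}$ with $\sum_CE_C\preceq\mathbf I$. Its success probability is
\begin{equation}\label{eq:succ}
\frac1{n!}\sum_C\tr\big(E_C\,\Gm^{1/2}\IC\Gm^{1/2}\big).
\end{equation}
The square-root measurement has the value obtained by taking $E_C=\IC$.

For $\mu\vdash k$ let $\boldsymbol\Theta_\mu$ have entries $f^\mu\chi^\mu(m_1^{-1}m_2)/k!$ when $m_1^{-1}m_2\in S_k$, and $0$ otherwise. These are orthogonal projections summing to the identity. They commute with each $\IC$ because they are block diagonal, and with $\Gm$ because $R$ is a class function. Let $f^{\lambda/\mu}$ be the multiplicity of $\chi^\mu$ in the restriction of $\chi^\lambda$ to $S_k$. Restricting the entries of $\Gm^{1/2}$ to $C\times C$ gives
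\[
\IC\Gm^{1/2}\IC=\mathbf T\,\IC,\qquad\mathbf T=\sum_{\mu\vdash k}b_\mu\boldsymbol\Theta_\mu,\qquad b_\mu=\sum_{\lambda\vdash n}\frac{k!\,f^\lambda f^{\lambda/\mu}}{n!\,f^\mu}\sqrt{g(\lambda)} .
\]
On the range of $\boldsymbol\Theta_\mu$, the operator $\Gm^{1/4}\IC\Gm^{1/4}$ has the same nonzero eigenvalues as $\IC\Gm^{1/2}\IC=b_\mu\IC$. Hence $\Gm^{1/4}\IC\Gm^{1/4}\preceq\mathbf T$, and so $\Gm^{1/2}\IC\Gm^{1/2}\preceq\mathbf T\Gm^{1/2}$. Therefore \eqref{eq:succ} is at most $\tr(\mathbf T\Gm^{1/2})/n!$.

For $E_C=\IC$, the summand in \eqref{eq:succ} equals both $\tr(\mathbf T\IC\Gm^{1/2})$ and $\tr(\mathbf T^2\IC)$. So the upper bound is attained, and its value is
\[
\tr(\mathbf T^2)/n!=\sum_{\mu\vdash k}\Pl_k(\mu)\,b_\mu^2 .
\]
Taking $k=1$ gives \eqref{eq:P}. For $k=n-1$ the branching rule gives
\[
\Pl_{n-1}(\mu)\,b_\mu^2=\frac1n\Big(\sum_{\lambda:\,\mu\nearrow\lambda}\sqrt{\SW_n(\lambda)}\Big)^2 .
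\]
Pieri's rule gives $s_\mu(\alpha)=\sum_{\lambda:\mu\nearrow\lambda}s_\lambda(\alpha)$, so the terms with $s_\mu(\alpha)=0$ vanish. The remaining terms sum to the right side of \eqref{eq:Q}. This treats the user $u=n$, and the other users are symmetric.
\end{proof}

\subsection{Achievability analysis}

We expand $g$ in characters and use Kerov's central limit theorem to show that it is asymptotically lognormal (Lemma \ref{lem:lognormal}). The second moment of the same expansion gives Theorem \ref{thm:local}.

Let $\vec k=(k_2,k_3,\dots)$ be a sequence of nonnegative integers with $|\vec k|:=\sum_\ell\ell k_\ell<\infty$. Let $\mathcal K_{\vec k}\subseteq S_n$ be the class with $k_\ell$ cycles of each length $\ell\ge2$. Put $\eta_{\vec k}(\lambda)=|\mathcal K_{\vec k}|^{1/2}\chi^\lambda(\mathcal K_{\vec k})/f^\lambda$, or $0$ if the class is empty. We write $\eta_\ell$ for the class of a single $\ell$-cycle. By orthogonality of characters, the nonzero $\eta_{\vec k}$ are orthonormal under $\Pl_n$.

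\begin{fact}[Kerov's central limit theorem; \cite{Hor98,IO02}]\label{fact:clt}
Let $\xi_2,\xi_3,\dots$ be independent standard Gaussians, and let $H_k$ be the monic Hermite polynomials orthogonal for their law. Under $\Pl_n$, any finite family of the $\eta_{\vec k}$ converges, in distribution and in all mixed moments, to the corresponding family $\prod_\ell H_{k_\ell}(\xi_\ell)/\sqrt{k_\ell!}$.
\end{fact}

Inverting Frobenius' formula gives $g(\lambda)=\sum_\pi R(\pi)\chi^\lambda(\pi)/f^\lambda$. We also have $|\mathcal K_{\vec k}|=n(n-1)\cdots(n-|\vec k|+1)/\prod_\ell\ell^{k_\ell}k_\ell!$. With $v_\ell=n^{\ell/2}R_\ell/\sqrt\ell$, this yields
\begin{equation}\label{eq:expansion}
g=\sum_{\vec k}c_{\vec k}\,\eta_{\vec k},\qquad c_{\vec k}=|\mathcal K_{\vec k}|^{1/2}\prod_\ell R_\ell^{k_\ell}\le\prod_\ell\frac{v_\ell^{k_\ell}}{\sqrt{k_\ell!}} .
\end{equation}
For fixed $\vec k$, the ratio of the two sides of the inequality tends to $1$. Since $\Lambda_n=\sum_\ell v_\ell^2$,
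\begin{equation}\label{eq:second}
\sum_\pi R(\pi)^2=\sum_{\vec k}c_{\vec k}^2\le e^{\Lambda_n}.
\end{equation}

\begin{lemma}\label{lem:lognormal}
If $\theta_n$ is bounded and $\limsup a_n<1$, then $P_n=e^{-\Lambda_n/4}+o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Rbounds}, for large $n$ the $v_\ell$ are dominated by a fixed summable geometric sequence. It suffices to treat a subsequence along which $v_\ell\to\bar v_\ell$ for every $\ell$. By dominated convergence, $\Lambda_n\to\bar\Lambda=\sum_\ell\bar v_\ell^2<\infty$, and the coefficients in \eqref{eq:expansion} converge in $\ell^2$.

By orthonormality, the expansion can therefore be truncated with an $L^2(\Pl_n)$ error that is small uniformly in large $n$. Fact \ref{fact:clt} then shows that $g$ converges in distribution to
\[
\sum_{\vec k}\prod_\ell\frac{\bar v_\ell^{k_\ell}H_{k_\ell}(\xi_\ell)}{k_\ell!}=\exp\Big(\sum_\ell\bar v_\ell\xi_\ell-\bar\Lambda/2\Big).
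\]
Since $\E_{\Pl_n}g=1$, the variables $\sqrt g$ are uniformly integrable. Hence $\E_{\Pl_n}\sqrt g\to e^{\bar\Lambda/8-\bar\Lambda/4}=e^{-\bar\Lambda/8}$, and \eqref{eq:P} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\varepsilon=(\varepsilon_w)$ be independent uniform signs indexed by the words. The coordinate functions $\varepsilon_w$ are orthonormal, so $\ket w\mapsto\varepsilon_w$ is an isometry into the $L^2$ space of the signs. The first site applies it, measures $\varepsilon$ and sends the outcome. The second site is left with
\[
\phi_m=\sum_w\varepsilon_w\sqrt{\alpha_w}\,\ket{w\circ m^{-1}}.
\]
This vector has norm $1$ for every $\varepsilon$ and $m$, so the outcome is uniform and independent of $M$. (Truncating the Schmidt sum makes the message finite at an arbitrarily small cost.)

For $\pi=m_1^{-1}m_2$ we have $\langle\phi_{m_1},\phi_{m_2}\rangle=\sum_w\alpha_w\varepsilon_w\varepsilon_{w\circ\pi}$. The words fixed by $\pi$ contribute $R(\pi)$. Among the other terms, each unordered pair $\{w,w\circ\pi\}$ occurs at most twice, and distinct pairs give orthogonal centered variables. So
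\[
\E\,\langle\phi_{m_1},\phi_{m_2}\rangle^2\le R(\pi)^2+2\sum_w\alpha_w^2=R(\pi)^2+2e^{-nI}.
\]
By \eqref{eq:second}, the Gram matrix $\Gm_\varepsilon$ of the $\phi_m$ satisfies $\E(\Gm_\varepsilon^2)_{mm}\le e^{\Lambda_n}+2\,n!\,e^{-nI}$.

The second site applies the square-root measurement for the $\phi_m$. Given $M=m$, it succeeds with probability $((\Gm_\varepsilon^{1/2})_{mm})^2$. As in \cite{Mon07}, this is at least $1/(\Gm_\varepsilon^2)_{mm}$. Indeed, H\"older's inequality for the spectral measure at $e_m$ gives $1=((\Gm_\varepsilon)_{mm})^3\le((\Gm_\varepsilon^{1/2})_{mm})^2(\Gm_\varepsilon^2)_{mm}$. Jensen's inequality in $\varepsilon$ now proves the bound.

If $\theta_n\to0$, then $\Lambda_n\to0$ by \eqref{eq:Rbounds}, and $n!\,e^{-nI}\le\theta_n^n\to0$.
\end{proof}

\subsection{Converse analysis}

Two cases remain. In the first, long cycles make $\Lambda_n$ diverge while $\theta_n$ stays bounded. In the second, $\theta_n$ itself diverges.

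\begin{lemma}\label{lem:long}
If $\theta_n$ is bounded and $\liminf a_n\ge1$, then $\Lambda_n\to\infty$ and $P_n\to0$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $v_\ell\to\bar v_\ell$ for every $\ell$. By \eqref{eq:Rbounds} these limits are finite and $\bar v_\ell^2\ge1/\ell$, so $\Lambda_n\to\infty$. Fix $L\ge2$ and put
\[
Z=\sum_{\ell=2}^L\bar v_\ell\eta_\ell,\qquad V=\sum_{\ell=2}^L\bar v_\ell^2 .
\]
Under $\Pl_n$ with $n\ge L$, the statistic $Z$ has mean $0$ and variance $V$. For $r=1,2$,
\[
\E_{\SW_n}Z^r=\sum_{\vec k}c_{\vec k}\,\E_{\Pl_n}[\eta_{\vec k}Z^r].
\]
The $\eta_{\vec k}$ multiply like normalized class sums, and a product of two cycles of length at most $L$ moves at most $2L$ points. So only the finitely many terms with $|\vec k|\le2L$ are nonzero.

By Fact \ref{fact:clt}, the sum converges to the $r$th moment of $\sum_{\ell\le L}\bar v_\ell\xi_\ell$ after each $\xi_\ell$ is shifted by $\bar v_\ell$. Thus under $\SW_n$ the mean and the variance of $Z$ both tend to $V$. The Cauchy--Schwarz and Chebyshev inequalities give
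\[
\sqrt{P_n}=\sum_\lambda\sqrt{\Pl_n(\lambda)\SW_n(\lambda)}\le\sqrt{\Pl_n[Z>V/2]}+\sqrt{\SW_n[Z\le V/2]}\le\frac4{\sqrt V}+o(1).
\]
Finally let $L\to\infty$, so that $V\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
When $\theta_n$ is bounded, so is $a_n$. Lemmas \ref{lem:lognormal} and \ref{lem:long}, applied along subsequences on which $a_n$ converges, then prove the formula.

Suppose that $\theta_n\to\infty$, so that $\Lambda_n\ge\theta_n^2/2\to\infty$. Fix $K>0$ and give each user an additional maximally entangled pair of dimension $D=\lfloor\theta_n/K\rfloor$. This cannot decrease $P_n$, because the estimator may ignore the new systems. It replaces $\theta_n$ by $\theta_n/D\to K$. The bounded case gives $\limsup P_n\le e^{-K^2/8}$, and $K$ is arbitrary.

The formula follows for all sequences by passing to subsequences. The remaining claims follow from $\theta_n^2/2\le\Lambda_n\le\sum_{\ell\ge2}\theta_n^\ell/\ell$.
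\end{proof}

\section{Partial alignment}

\paragraph{Matching algorithm}
We again use the square-root measurement. Since it is optimal, both directions of Theorem \ref{thm:partial} come from evaluating \eqref{eq:Q}. That formula compares two random ways of adding a box to a diagram.

Call $x=c/\sqrt n$ the position of a box of content $c$. For a diagram $\mu\vdash N$ with $s_\mu(\alpha)>0$, define three probability measures on positions:
\[
\kappa_\mu=\sum_{\lambda:\,\mu\nearrow\lambda}\frac{f^\lambda}{(N+1)f^\mu}\,\delta_{x(\lambda/\mu)},\qquad
\tau^\uparrow_\mu=\sum_{\lambda:\,\mu\nearrow\lambda}\frac{s_\lambda(\alpha)}{s_\mu(\alpha)}\,\delta_{x(\lambda/\mu)},\qquad
\tau^\downarrow_\mu=\sum_{\lambda:\,\lambda\nearrow\mu}\frac{f^\lambda}{f^\mu}\,\delta_{x(\mu/\lambda)} .
\]
The first and the last are Kerov's transition and cotransition measures. With $h_\mu=d\tau_\mu^\uparrow/d\kappa_\mu$, formula \eqref{eq:Q} reads
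\begin{equation}\label{eq:Q2}
Q_n=\E_{\mu\sim\SW_{n-1}}\Big(\int\sqrt{h_\mu}\,d\kappa_\mu\Big)^2 .
\end{equation}

Lemma \ref{lem:shape} finds the limits of $\kappa_\mu$ and $\tau_\mu^\downarrow$. Lemma \ref{lem:growth} shows that $\tau_\mu^\uparrow$ has the same limit as $\tau_\mu^\downarrow$. Convergence of the measures is not enough to evaluate \eqref{eq:Q2}, because $h_\mu$ might oscillate between nearby corners. Lemma \ref{lem:monotone} rules this out.

\subsection{Limit shape analysis}

We use three published results.

\begin{fact}[Kerov \cite{Ker93,Ker00}]\label{fact:kerov}
For $\mu\vdash N$, the measure $\kappa_\mu$ has mean $0$ and variance $N/n$, and
\[
G_{\kappa_\mu}(z)=\frac1z\prod_{\square\in\mu}\Big(1-\frac1{(\sqrt n\,z-c(\square))^2}\Big)^{-1},\qquad
\frac Nn\,G_{\tau^\downarrow_\mu}(z)=z-\frac1{G_{\kappa_\mu}(z)} .
\]
\end{fact}

\begin{fact}[Biane \cite{Bia01}; see also \cite{Sni06}]\label{fact:biane}
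Let $N\to\infty$, and let $\beta$ be probability vectors such that $N^{(\ell-1)/2}\sum_j\beta_j^\ell$ has a finite limit $r_\ell$ for every $\ell\ge1$. Draw $\mu\vdash N$ with probability $f^\mu s_\mu(\beta)$. Then the $(\ell+1)$th free cumulant of its transition measure, with contents divided by $\sqrt N$, converges in probability to $r_\ell$.
\end{fact}

\begin{fact}[Biane \cite{Bia97}]\label{fact:free}
Let $\nu$ be a finite positive measure on $\R$. Equation \eqref{eq:F} has a unique solution $F_\nu(z)\in\C^+$. It is analytic on $\C^+$ and extends continuously to $\R$. The function $z-F_\nu(z)=G_\nu(F_\nu(z))$ is the Cauchy transform of a measure $\tau_\nu$, which has the same mass as $\nu$ and has density $\Im F_\nu(x)/\pi$.
\end{fact}

If $\nu$ has mass $t>0$, then $\tau_\nu/t$ is the free convolution of $\nu/t$ with the semicircle law of variance $t$. If $\nu=0$, then $F_\nu(z)=z$.

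Equation \eqref{eq:F} gives $\Im F_\nu(z)\ge\Im z$ and $F_\nu(iy)/(iy)\to1$ as $y\to\infty$. Hence $1/F_\nu$ is the Cauchy transform of a probability measure $\kappa_\nu$. By Stieltjes inversion, $\kappa_\nu$ has density $\Im F_\nu/(\pi|F_\nu|^2)$ on the open set where $\Im F_\nu>0$. Therefore
\begin{equation}\label{eq:limitBC}
\tau_\nu=h_\nu\kappa_\nu\quad\text{with}\quad h_\nu=|F_\nu|^2\,\mathbf 1\{\Im F_\nu>0\},\qquad\mathcal Q(\nu)=\Big(\int\sqrt{h_\nu}\,d\kappa_\nu\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:shape}
Suppose that $\nu_n\to\nu$ vaguely, $N/n\to1$ and $\mu\sim\SW_N$. Then, in probability, $\kappa_\mu\to\kappa_\nu$ weakly and $\tau^\downarrow_\mu\to\tau_\nu$ vaguely.
\end{lemma}

\begin{proof}
By Fact \ref{fact:kerov} and the continuity theorem for Cauchy transforms, it suffices to show that $G_{\kappa_\mu}(z)\to1/F_\nu(z)$ in probability for each $z$ with $\Im z\ge2$. The moments of $\nu_n$ may diverge, so we truncate.

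Fix $K>0$ with $\nu(\{K\})=0$. Let $\nu^K$ be the restriction of $\nu$ to $[0,K]$, and let $t$ be its mass. Call a letter heavy if $\sqrt n\,\alpha_j>K$, and light otherwise. There are at most $\sqrt n/K$ heavy letters, and the total weight $t_n$ of the light letters tends to $t$.

Order the letters so that the heavy ones come last. Realize $\mu$ as the RSK shape of $N$ independent letters with law $\alpha$, and let $\mu^\circ$ be the shape of the subword of light letters. Then $\mu/\mu^\circ$ is a union of horizontal strips, one for each heavy letter.

\emph{The heavy letters have little effect.} The boxes of a horizontal strip have distinct contents. Put $y=\sqrt n\,\Im z\ge2\sqrt n$. In the logarithm of the product in Fact \ref{fact:kerov}, one strip contributes at most
\[
\sum_{c\in\mathbb Z}\frac2{|\sqrt n\,z-c|^2}\le2\Big(\frac\pi y+\frac1{y^2}\Big)\le\frac4{\sqrt n}
\]
in absolute value. Hence
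\begin{equation}\label{eq:heavy}
\big|G_{\kappa_\mu}(z)/G_{\kappa_{\mu^\circ}}(z)-1\big|\le e^{4/K}-1 .
\end{equation}

\emph{The light letters have a limit shape.} The size $N^\circ$ of $\mu^\circ$ satisfies $N^\circ/n\to t$ in probability. If $t=0$, the variance of $\kappa_{\mu^\circ}$ tends to $0$, so $\kappa_{\mu^\circ}\to\delta_0=\kappa_{\nu^K}$.

If $t>0$, condition on any sequence of values of $N^\circ$ with $N^\circ/n\to t$. Apply Fact \ref{fact:biane} to the light weights divided by $t_n$. After rescaling, the $(\ell+1)$th free cumulant of $\kappa_{\mu^\circ}$ converges in probability to
\[
\lim\Big(\frac{N^\circ}{nt_n}\Big)^{\ell}n^{(\ell-1)/2}\sum_{j\text{ light}}\alpha_j^\ell=\int a^{\ell-1}\,\nu^K(da).
\]
By \eqref{eq:F}, the inverse of the Cauchy transform of $\kappa_{\nu^K}$ is, for small $w$,
\[
\frac1w+G_{\nu^K}(1/w)=\frac1w+\sum_{\ell\ge1}w^\ell\int a^{\ell-1}\,\nu^K(da).
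\]
So $\kappa_{\nu^K}$ is compactly supported, has mean $0$, and has exactly these free cumulants. The method of moments applies. In both cases, $G_{\kappa_{\mu^\circ}}(z)\to1/F_{\nu^K}(z)$ in probability.

\emph{Removing the truncation.} On $\{\Im\zeta\ge2\}$, the function $G_\nu$ is $\frac14$-Lipschitz and $|G_\nu-G_{\nu^K}|\le\frac12\nu((K,\infty))$. Subtracting the two instances of \eqref{eq:F} gives $|F_\nu(z)-F_{\nu^K}(z)|\le\frac23\nu((K,\infty))$. Combine this with \eqref{eq:heavy} and let $K\to\infty$.
\end{proof}

\subsection{Growth analysis}

\begin{lemma}\label{lem:growth}
Suppose that $\nu_n\to\nu$ vaguely and $\mu\sim\SW_{n-1}$. Then $\tau_\mu^\uparrow\to\tau_\nu$ vaguely in probability.
\end{lemma}

\begin{proof}
Consider the Markov chain $\emptyset=\lambda^0\nearrow\lambda^1\nearrow\cdots$ that moves from $\lambda$ to $\lambda'$ with probability $s_{\lambda'}(\alpha)/s_\lambda(\alpha)$. Every path ending at $\lambda$ has probability $s_\lambda(\alpha)$. This has three consequences:
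\begin{enumerate}
\item[(i)] $\lambda^N\sim\SW_N$.
\item[(ii)] Given $\lambda^N,\lambda^{N+1},\dots$, the position of the $N$th box has law $\tau^\downarrow_{\lambda^N}$.
\item[(iii)] Given the diagrams at two times, all paths between them are equally likely.
\end{enumerate}

Take $\mu=\lambda^{n-1}$. Fix an integer $k$ and a continuous function $\varphi$ of compact support with $|\varphi|\le1$. Let $X_1,\dots,X_k$ be the positions of the next $k$ boxes, and put
\[
\bar\varphi=\int\varphi\,d\tau_\nu,\qquad Y=\frac1k\sum_{i=1}^k\varphi(X_i).
\]
We must show that $\E[\varphi(X_1)\mid\mu]=\int\varphi\,d\tau_\mu^\uparrow$ tends to $\bar\varphi$.

By (ii) and Lemma \ref{lem:shape}, $\E[\varphi(X_i)\mid X_{i+1},\dots,X_k]\to\bar\varphi$ in $L^1$. So the cross terms in $\E(Y-\bar\varphi)^2$ vanish in the limit, and $\E(Y-\bar\varphi)^2\le4/k+o(1)$.

Let $\mathcal G$ be the event that no box of $\lambda^{n-1+k}/\mu$ with position in the support of $\varphi$ shares an edge with another box of this skew shape. If $\mathcal G$ fails, then for some $i<j$ the position $X_j$ lies within distance $1$ of the support and $|X_i-X_j|=n^{-1/2}$. Since $\tau_\nu$ has no atoms, (ii) and Lemma \ref{lem:shape} show that this has probability $o(1)$.

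Both $\mathcal G$ and $Y$ are determined by $\mu$ and $\lambda^{n-1+k}$. A box that shares no edge with the other $k-1$ boxes can be added at any of the $k$ steps, whatever the order of the others. By (iii), it comes first with probability $1/k$. So $\E[\varphi(X_1)\mid\mu,\lambda^{n-1+k}]=Y$ on $\mathcal G$, and
\[
\E\Big|\int\varphi\,d\tau^\uparrow_\mu-\bar\varphi\Big|\le\E|Y-\bar\varphi|+2\Pr[\mathcal G^c]\le\frac2{\sqrt k}+o(1).
\]
Let $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:monotone}
The function $h_\mu$ is nondecreasing on the support of $\kappa_\mu$.
\end{lemma}

\begin{proof}
At the position of the box $\lambda/\mu$, the value of $h_\mu$ is $s_\lambda(\alpha)/f^\lambda$ times a positive factor depending only on $\mu$. If $\lambda/\mu$ has larger content than $\lambda'/\mu$, then it lies in an earlier row, so $\lambda$ majorizes $\lambda'$.

Sra \cite{Sra16}, proving a conjecture of Cuttler, Greene and Skandera, showed that for $D\ge|\lambda|$ and every $\vec x\in[0,\infty)^D$, majorization implies
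\[
\frac{s_\lambda(\vec x)}{s_\lambda(1^D)}\ge\frac{s_{\lambda'}(\vec x)}{s_{\lambda'}(1^D)} .
\]
Take for $\vec x$ the first $D$ entries of $\alpha$, padded with zeros if necessary. As $D\to\infty$ we have $s_\lambda(\vec x)\to s_\lambda(\alpha)$ and $s_\lambda(1^D)/D^{|\lambda|}\to f^\lambda/|\lambda|!$. Hence $s_\lambda(\alpha)/f^\lambda\ge s_{\lambda'}(\alpha)/f^{\lambda'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
Realize the diagrams $\mu\sim\SW_{n-1}$ on one probability space. By Lemmas \ref{lem:shape} and \ref{lem:growth}, every subsequence has a further subsequence along which $\kappa_\mu\to\kappa_\nu$ and $\tau_\mu^\uparrow\to\tau_\nu$ almost surely. Along it, Lemma \ref{lem:monotone} allows us to apply Lemma \ref{lem:affinity}, which gives
\[
\int\sqrt{h_\mu}\,d\kappa_\mu\to\int\sqrt{h_\nu}\,d\kappa_\nu\quad\text{almost surely.}
\]
These integrals lie in $[0,1]$. Bounded convergence in \eqref{eq:Q2}, together with \eqref{eq:limitBC}, gives $Q_n\to\mathcal Q(\nu)$.
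\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:partial}]
By \eqref{eq:limitBC}, $\mathcal Q(\nu)=0$ if and only if $\tau_\nu=0$, that is, $\nu=0$.

For $\nu=t\delta_0$ with $t>0$, equation \eqref{eq:F} reads $F+t/F=z$. For real $z$ its nonreal solutions have $|F|=\sqrt t$. So $\mathcal Q(t\delta_0)=(\tau_\nu(\R)/\sqrt t)^2=t$.

If $\mathcal Q(\nu)=1$, then equality in the Cauchy--Schwarz inequality forces $\tau_\nu=\kappa_\nu$. Thus $G_\nu(\zeta)=1/\zeta$ on the open set $F_\nu(\C^+)$, and $\nu=\delta_0$.

Parts (a) and (b) now follow from Theorem \ref{thm:partial} and vague compactness. In (c), every subsequential limit of $\nu_n$ has the form $t\delta_0$. Along that subsequence, $\Pr[W>\frac12\log n]=\nu_n([0,1))\to t$.
\end{proof}

\appendix

\section{Schmidt form of Gaussian features}\label{app:gauss}

For one feature put $s=\sqrt{1-\rho^2}$ and $r=\rho/(1+s)$. Then $r^2=q$, $2r/(1+r^2)=\rho$ and $(1-r^2)/(1+r^2)=s$. Mehler's formula for the orthonormal Hermite functions $\mathsf h_j$ gives
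\[
\sum_{j\ge0}r^j\,\mathsf h_j(x)\mathsf h_j(y)\ \propto\ \exp\Big(-\frac{x^2+y^2-2\rho xy}{2s}\Big).
\]
Dividing $x$ and $y$ by $\sqrt{2s}$ turns the right side into a multiple of $\sqrt{p(x,y)}$. So the Schmidt weights are proportional to $q^j$, and tensor products give \eqref{eq:geom}. In particular
\[
R_2=\prod_i\frac{1-q_i}{1+q_i}=\prod_i\sqrt{1-\rho_i^2},\qquad a_n^2=\theta_n\prod_i(1-q_i^2).
\]
For equal correlations, $q=\tanh(I/2d)$.

\paragraph{Regimes for exact alignment}
Here $I\sim\log n$ and $a_n^2=\theta_n\cosh(I/2d)^{-2d}$. If $d=o(\log^2n)$, then $a_n\to0$, and \eqref{eq:Rbounds} gives $\Lambda_n\to\theta^2/2$. If $d=\omega(\log^2n)$, then $a_n^2\to\theta$, and \eqref{eq:Rbounds} gives $\Lambda_n\to\sum_{\ell\ge2}\theta^\ell/\ell$. This sum is $-\log(1-\theta)-\theta$ for $\theta<1$ and is infinite otherwise.

\paragraph{Regimes for partial alignment}
Write $J=(J_1,\dots,J_d)$, so that $W=\sum_i\big[-\log(1-q_i)+J_i\log(1/q_i)\big]$. We take the four regimes in order.

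First, the mean of $\nu_n$ is $\sqrt n\,e^{-I}$. If it tends to $0$, then $\nu_n\to\delta_0$.

Second, as $q_i\to1$ the variable $q_i^{J_i}$ becomes uniform on $[0,1]$. Also $\prod_i(1-q_i)=e^{-I}\prod_i(1+q_i)\sim2^de^{-I}$. This identifies $\nu$, which is neither $0$ nor $\delta_0$.

Third, for fixed $\rho$ the variable $W$ is a sum of $d$ independent identically distributed terms, with
\[
\E W=d\Big(\log\frac1{1-q}+\frac q{1-q}\log\frac1q\Big),\qquad\Var W=\frac{d\,q\log^2q}{(1-q)^2}.
\]
The central limit theorem and Corollary \ref{cor:partial}(c) give the formula for $Q_n$. The threshold constant is $c_\rho=I/(2\E W)$. As $\rho\to0$ we have $q\sim\rho^2/4$ and $I\sim2dq$, so $c_\rho\sim1/\log(1/\rho^2)$.

Fourth, for constant $I$ we have $dq\to I/2$. Thus $\sum_iJ_i$ converges in law to $\mathrm{Poisson}(I/2)$, and $W=O(1)+(\gamma+o(1))\log n\sum_iJ_i$. Corollary \ref{cor:partial}(c) applies.

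Now let $I\to\infty$. By the first regime we may assume $I\le\log n$. Then $\log(1/q)\sim\gamma\log n$ and $\sum_iJ_i\to\infty$ in probability, so Corollary \ref{cor:partial}(a) applies.

\section{Additional lemmas}

\begin{lemma}\label{lem:affinity}
Let $\kappa_k$ and $\tau_k=h_k\kappa_k$ be probability measures on $\R$, with $h_k$ nondecreasing on the support of $\kappa_k$. Suppose that $\kappa_k\to\kappa$ weakly and $\tau_k\to\tau=h\kappa$ vaguely, where $\tau$ has no atoms. Then $\int\sqrt{h_k}\,d\kappa_k\to\int\sqrt h\,d\kappa$.
\end{lemma}

\begin{proof}
Let $x_k$ and $x$ be the quantile functions of $\kappa_k$ and $\kappa$ on $(0,1)$, so that $x_k\to x$ almost everywhere. The function $y_k=h_k\circ x_k$ is nondecreasing with integral $1$, so $y_k(u)\le1/(1-u)$. By Helly's theorem we may pass to a subsequence along which $y_k\to y$ almost everywhere. Since $(1-u)^{-1/2}$ is integrable, $\int\sqrt{y_k}\to\int\sqrt y$. It remains to show that $y=h\circ x$ almost everywhere.

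Let $\tau'$ be the image of $y(u)\,du$ under $x$. Fatou's lemma gives $\tau'\le\tau$. Let $b\le\infty$ be the supremum of the support of $\kappa$, and let $\varphi$ be continuous with compact support in $(-\infty,b)$. There is $u_0<1$ such that $\varphi\circ x_k$ vanishes on $(u_0,1)$ for all large $k$. Bounded convergence gives $\int\varphi\,d\tau'=\int\varphi\,d\tau$. Also $\tau([b,\infty))=0$, because $\tau\ll\kappa$ and $\tau$ has no atoms. So $\tau'=\tau$.

On the set where $x(u)$ is an atom of $\kappa$, both $y$ and $h\circ x$ therefore vanish almost everywhere. Off this set $x$ is injective, so $y$ is a measurable function of $x$. The identity $\tau'=h\kappa$ shows that this function is $h$.
\end{proof}

\begin{lemma}\label{lem:classical}
For sampled Gaussian databases, every estimator matches an expected fraction at most $(I+1)/\log n$ of the users.
\end{lemma}

\begin{proof}
This is a standard information bound. The divergence between the law of the data given $M$ and the law of independent records is $nI$. So the mutual information between $M$ and $\hat M$ is at most $nI$.

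Let $X$ be the number of correct matches. If $\hat M$ were independent of $M$, then $X$ would be the number of fixed points of a uniform permutation, and $\E\,n^X=\sum_{k\le n}(n-1)^k/k!\le e^n$. The Donsker--Varadhan inequality gives $\E X\cdot\log n\le nI+n$.
\end{proof}

\end{document}
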